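\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\title[Non-reciprocal simplex-volume interactions]{Non-reciprocal simplex-volume interactions: universal dynamics and undecidability of leader--follower consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\bbr}{\mathbb R}
\newcommand{\bbz}{\mathbb Z}
\newcommand{\bbs}{\mathbb S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\mi}{\mathrm{i}}

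\begin{document}


\begin{abstract}
Kim, Park and Shim generalized the linear consensus model in $\bbr^d$ by replacing squared distances with squared volumes of $n$-simplices. Under uniform all-to-all coupling, their particles align on an $(n-1)$-dimensional affine subspace. We study the same attractive interaction on a fixed directed network and prove that it is universal whenever $2\le n\le d$. Without leaders, every polynomial differential equation occurs on an invariant manifold of a network whose weights are all positive. With stationary leaders at the points of $\{-2,\dots,2\}^d$, every polynomial flow on a sphere is the asymptotic dynamics of some network: almost every solution approaches an orbit of an embedded copy of the flow exponentially fast, and all other solutions converge to one unstable equilibrium. For these leaders and a suitable fixed number of followers, no algorithm can decide from rational weights whether all solutions converge, or whether the followers align for almost all initial data.
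\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

A basic aim of consensus theory is to predict the long-time behavior of a group of agents from their communication network. Influence between agents is often one-sided, so the network is in general directed. For pairwise averaging this aim has been achieved \cite{Mo,RB}. Models in which an agent responds to several others at once are more recent \cite{NML}, and their directed versions have been studied in connection with synchronization and pattern formation \cite{Ga,MB}. In this paper we show that, for one of the most natural higher-order consensus models, a general prediction of this kind is impossible.

We first recall the linear model
\begin{equation}\label{lin}
\dot x_i=\sum_{j} a_{ij}(x_j-x_i)=-\frac12\sum_j a_{ij}\nabla_{x_i}\|x_i-x_j\|^2,\qquad x_i\in\bbr^d,\quad a_{ij}\ge0.
\end{equation}
Its theory does not need the symmetry $a_{ij}=a_{ji}$. Every solution converges, and all solutions reach consensus exactly when the directed graph has a spanning tree \cite{RB}. Stationary leaders, that is, agents who listen to nobody, cause no difficulty. The limit is always a linear function of the initial data and can be computed by linear algebra.

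Kim, Park and Shim \cite{KPS} regarded $\|x_i-x_j\|$ as the volume of a $1$-simplex and replaced it by the volume $\Vol_n$ of an $n$-simplex. With general weights their interaction reads
\begin{equation}\label{vol}
\dot x_i=-\sum_{j_1,\dots,j_n}a_{ij_1\cdots j_n}\nabla_{x_i}\Vol_n(x_{j_1},\dots,x_{j_n},x_i)^2,\qquad a_{ij_1\cdots j_n}\ge0.
\end{equation}
Each term pulls $x_i$ toward the affine hull of $n$ other agents. For equal weights, the agents converge to points of a common $(n-1)$-dimensional affine subspace \cite[Theorem 3.1]{KPS}. The same authors later identified this subspace and the sharp rates for the mean-field equation \cite{KPS2}, and treated diffusion in \cite{KPS3}. Related energies on spheres are studied in \cite{Bi}. Sparse networks appear in \cite[Section 4]{KPS}, under the assumption that a simplex acts on all of its vertices. The dynamical results in these works rest on a gradient structure, which a directed network does not have. This leads to the following question.

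\begin{quote}
(Q): ``Which directed networks make the volume interaction produce alignment, and what can happen on the others?''
\end{quote}

We prove three results, each valid for all $2\le n\le d$. First, every polynomial differential equation is the restriction of \eqref{vol} to an invariant manifold, for a network with no leaders and with all weights positive (Theorem \ref{T1}). Second, we control all initial data of the followers when stationary leaders occupy the fixed set $\{-2,\dots,2\}^d$. For every polynomial flow on a sphere, we construct a network in which almost every solution is exponentially asymptotic to an orbit of an embedded copy of that flow, while the remaining solutions converge to a single equilibrium (Theorem \ref{T2}). The copy is exact, and time is not reparametrized. Third, for the same leaders and a suitable fixed number of followers, it is undecidable whether given rational weights make all solutions converge, or make the followers align for almost all initial data (Theorem \ref{T3}). Thus the first half of (Q) has no computable answer that covers networks with leaders.

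The model for Theorem \ref{T2} is Smale's theorem \cite{Sm} that competing species can carry arbitrary dynamics on an attracting simplex. Smale chooses the interaction functions freely, whereas here the interaction is prescribed and only nonnegative constants are free. Vakulenko \cite{Va} realized prescribed attractors in networks of coupled oscillators. Tao \cite{Ta} and Torres de Lizaur \cite{To} embedded finite-dimensional flows into the Euler equations, and we borrow from \cite{To} the idea of rewriting a polynomial flow on a sphere as a norm-preserving quadratic system. Undecidability is known for the stability of saturated linear systems \cite{BBKT} and for reachability in polynomial flows on spheres \cite{CMP}. Among averaging systems, consensus under arbitrary switching between finitely many stochastic matrices is decidable \cite{BO}, while state-dependent switching can simulate Turing machines \cite{Ch}. Our networks do not switch. We know of no earlier work on \eqref{vol} with non-reciprocal weights.

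Section \ref{sec:2} sets up the model and the elementary forces used later. Section \ref{sec:3} contains the two universality theorems, Section \ref{sec:4} treats undecidability, and Section \ref{sec:5} concludes. Three longer proofs are given in the appendices.

\medskip
\noindent\textbf{Notations.} We write $[N]=\{1,\dots,N\}$, and $e_1,e_2,\dots$ are the standard basis vectors. Vectors, tensors and exterior products carry their Euclidean norms. A polynomial vector field on $\bbs^{m-1}$ is a polynomial map $f:\bbr^m\to\bbr^m$ such that $\langle u,f(u)\rangle=0$ whenever $\|u\|=1$. A set is invariant if it is invariant in both time directions. Positive constants $c,C$ may change from line to line.

\section{Construction of models}\label{sec:2}

From now on $2\le n\le d$. Since $n!\,\Vol_n(y_1,\dots,y_n,x)=\|(y_1-x)\wedge\dots\wedge(y_n-x)\|$, it is convenient to normalize the force as
\begin{equation}\label{g}
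\begin{aligned}
g(x;y_1,\dots,y_n)&:=-\frac12\nabla_x\|(y_1-x)\wedge\dots\wedge(y_n-x)\|^2\\
&=\|(y_2-y_1)\wedge\dots\wedge(y_n-y_1)\|^2\,(\pi x-x),
\end{aligned}
\end{equation}
where $\pi$ is the orthogonal projection onto the affine hull of $y_1,\dots,y_n$. The map $g$ is a homogeneous polynomial of degree $2n-1$. It is symmetric in $y_1,\dots,y_n$ and vanishes when two of its $n+1$ arguments coincide.

Let $\Lambda\subset\bbr^d$ be a finite, possibly empty, set. The agents are the \emph{followers} $i\in[N]$ and the \emph{leaders} $\ell\in\Lambda$, the latter staying at $x_\ell=\ell$. The state $\cX=(x_1,\dots,x_N)\in\bbr^{dN}$ evolves by
\begin{equation}\label{model}
\dot x_i=\sum_{J}a_{iJ}\,g(x_i;x_J),\qquad a_{iJ}\ge0,\quad i\in[N],
\end{equation}
where $J$ runs over the sets of $n$ agents other than $i$. We shall use only $\Lambda=\emptyset$ and
\[
\Lambda=\Lambda_d:=\{-2,-1,0,1,2\}^d.
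\]

If $a_{iJ}$ depends only on the set $J\cup\{i\}$, then \eqref{model} is the gradient flow of a polynomial, and every bounded solution converges \cite{Lo}. For \eqref{lin}, the loss of this structure is harmless because no agent can leave the convex hull of the group. When $n\ge2$, the affine hull of $n$ agents extends beyond that convex hull, so attraction can move an agent outward.

\begin{example}\label{E1}
Let $n=d=2$, $\Lambda=\emptyset$ and $N\ge7$. With indices modulo $N$, consider
\[
\dot x_i=g(x_i;x_{i+1},x_{i+2})+g(x_i;x_{i-1},x_{i-2}).
\]
A regular polygon stays regular, and by \eqref{g} its circumradius satisfies
\[
\dot r=8\sin^2\frac{\pi}{N}\Big(\cos\frac{\pi}{N}-\cos\frac{3\pi}{N}\Big)\cos\frac{3\pi}{N}\;r^3.
\]
The coefficient is positive, so the solution blows up in finite time.
\end{example}

With leaders, all orders $n$ can be treated together. We fill $n-2$ vertices of each simplex with leaders and obtain a force that resembles the one for triangles. The scale $R$ below will be removed by a dilation.

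\begin{proposition}\label{P1}
There are rational numbers $\nu_0>0$ and $\nu\ge0$, depending only on $n$ and $d$, such that for every $R>0$ the force
\[
T(x;y,y'):=\frac{\nu_0}{R^{2n-4}}\sum_{\substack{I\subset[d]\\|I|=n-2}}\ \sum_{s\in\{\pm1\}^I}g\big(x;y,y',(s_kRe_k)_{k\in I}\big)
\]
satisfies
\begin{equation}\label{T}
T(x;y,Rv)=R^2M(v)(y-x)+R\,Q(x;y,v)-S(x;y,v),
\end{equation}
where
\begin{gather*}
M(v)=\|v\|^2\mathrm{Id}-vv^\top,\qquad Q(x;y,v)=\big(yv^\top+vy^\top-2\langle y,v\rangle\mathrm{Id}\big)(y-x),\\
S(x;y,v)=\tfrac12\nabla_x\big(\|x\wedge y\|^2+\nu\|x\wedge y\wedge v\|^2\big).
\end{gather*}
Moreover,
\begin{equation}\label{QS}
|\langle x,Q\rangle|\le\|v\|\,(2\|x\|+\|y\|)\,\|x\wedge y\|,\qquad \langle x,S\rangle\ge\|x\wedge y\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Put $\beta=(y-x)\wedge(y'-x)$, so that $\beta\wedge x=x\wedge y\wedge y'$, and let $e_I=\bigwedge_{k\in I}e_k$. The expansion of $\beta\wedge\bigwedge_{k\in I}(s_kRe_k-x)$ has one term without $x$ in the last $n-2$ factors, and one further term for each $k\in I$. These terms carry different products of the signs $s_k$. Hence the average of the squared norm over $s$ is
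\[
R^{2n-4}\|\beta\wedge e_I\|^2+R^{2n-6}\sum_{k\in I}\|x\wedge y\wedge y'\wedge e_{I\setminus\{k\}}\|^2 .
\]
Every $j$-vector $\omega$ satisfies $\sum_{|I|=r}\|\omega\wedge e_I\|^2=\binom{d-j}{r}\|\omega\|^2$. Summing over $I$, we obtain $\nu_0$ and $\nu$ such that
\[
T(x;y,y')=-\tfrac12\nabla_x\big(\|\beta\|^2+\nu R^{-2}\|x\wedge y\wedge y'\|^2\big).
\]
Now $-\frac12\nabla_x\|\beta\|^2=M(y-y')(y-x)$. Expanding $M(y-Rv)$ and using $M(y)y=0$ gives \eqref{T}. The first bound in \eqref{QS} follows from
\[
\langle x,Q\rangle=-\langle x\wedge y,(y-x)\wedge v\rangle+\langle x\wedge v,x\wedge y\rangle,
\]
and the second follows from Euler's identity.
\end{proof}

\section{Emergent behaviors}\label{sec:3}

\subsection{Networks without leaders}
We label agents by linear maps $\phi:\bbr^p\to\bbr^d$, and place the agent $\phi$ at $\phi z$ when the system to be reproduced is in the state $z$. Let $\mathcal B$ be the closed unit ball in the space of such maps. Let $\mathcal P$ be the space of homogeneous polynomial maps $\bbr^p\to\bbr^d$ of degree $2n-1$, and define $\Gamma(\phi;\psi_1,\dots,\psi_n)\in\mathcal P$ by
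\[
\Gamma(\phi;\psi_1,\dots,\psi_n)(z)=g(\phi z;\psi_1z,\dots,\psi_nz).
\]
The next lemma says that even an agent on the boundary of $\mathcal B$ can be given any velocity by neighbors inside $\mathcal B$.

\begin{lemma}\label{L1}
For each $\phi\in\mathcal B$, the convex cone generated by the maps $\Gamma(\phi;\psi_1,\dots,\psi_n)$ with $\psi_1,\dots,\psi_n\in\mathcal B$ is all of $\mathcal P$.
\end{lemma}

\begin{proof}
It suffices to show that a linear functional $\chi$ that is nonnegative on this cone is zero. Choose $\alpha_1,\dots,\alpha_{n-1}$ such that each $\phi+\alpha_j$ is interior to $\mathcal B$. For all small $\beta$, the maps
\[
\psi_j=\phi+\beta+\alpha_j\quad(j<n),\qquad\psi_n=\phi+\beta+\tfrac12\alpha_1
\]
belong to $\mathcal B$. By \eqref{g}, $\Gamma(\phi;\psi_1,\dots,\psi_n)=\frac14\Theta(\alpha,\beta)$, where
\[
\Theta(\alpha,\beta)(z)=\tfrac12\nabla_w\|w\wedge\alpha_1z\wedge\dots\wedge\alpha_{n-1}z\|^2\Big|_{w=\beta z}.
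\]
This is linear in $\beta$, and both signs of $\beta$ are allowed. Hence $\chi(\Theta(\alpha,\beta))=0$ for all $\beta$ and all $\alpha$ in a nonempty open set. Since $\Theta$ is polynomial in $\alpha$, the same holds for every $\alpha$.

Take $\alpha_jz=\langle\xi,z\rangle e_{k_j}$ and $\beta z=\langle\xi,z\rangle e_k$, where $k_1,\dots,k_{n-1},k\in[d]$ are distinct. Then $\Theta(\alpha,\beta)(z)=\langle\xi,z\rangle^{2n-1}e_k$. These maps span $\mathcal P$, so $\chi=0$.
\end{proof}

\begin{theorem}[Universality without leaders]\label{T1}
Let $2\le n\le d$, and let $f$ be a polynomial vector field on $\bbr^m$. There are $N$, strictly positive weights $a_{iJ}$ and a polynomial embedding $\cI:\bbr^m\to\bbr^{dN}$ that maps every solution of $\dot u=f(u)$ to a solution of \eqref{model} with $\Lambda=\emptyset$.
\end{theorem}

\begin{proof}
Let $D\ge\max\{1,\deg f\}$, and let $z=(u^\alpha)_{|\alpha|\le D}\in\bbr^p$ list the monomials in $u$, including $z_0=1$. Along $\dot u=f(u)$, the derivative $\dot z_\alpha=\sum_k\alpha_ku^{\alpha-e_k}f_k(u)$ is a quadratic form in $z$. Multiplying these forms by $z_0^{2n-3}$, we get $\dot z=F(z)$ with $F$ homogeneous of degree $2n-1$.

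By Lemma \ref{L1}, for each $\phi\in\mathcal B$ there are finitely many tuples $\psi\in\mathcal B^n$ such that $0$ is interior to the convex hull of the corresponding $\Gamma(\phi;\psi)$. This remains true if $\phi$ and the entries of the tuples are moved by less than some $\delta(\phi)>0$. Cover $\mathcal B$ by finitely many open balls with centers $\phi$ and radii $\delta(\phi)$, and let $\delta$ be smaller than all of their radii.

Choose a finite $\delta$-dense set $\{\phi_1,\dots,\phi_N\}\subset\mathcal B$, large enough that $z\mapsto(\phi_iz)_i$ is injective. For each $i$, the maps $\Gamma(\phi_i;\phi_J)$ generate $\mathcal P$ as a cone. Here tuples that repeat an index or contain $i$ contribute zero and are omitted. Writing $\phi_i\circ F-\sum_J\Gamma(\phi_i;\phi_J)$ as a nonnegative combination, we obtain
\[
\phi_i\circ F=\sum_Ja_{iJ}\,\Gamma(\phi_i;\phi_J)\quad\text{with all }a_{iJ}\ge1 .
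\]
Thus $x_i=\phi_iz$ solves \eqref{model} whenever $\dot z=F(z)$.
\end{proof}

\subsection{Networks with leaders}
Theorem \ref{T1} gives no information off the invariant manifold. To answer (Q), we need to control every solution. We use the following form of exponential tracking, a notion from the theory of inertial manifolds \cite{FST}.

\begin{definition}
Let $G$ and $F$ be polynomial vector fields, and let $\Phi$ be an injective linear map with $G\circ\Phi=\Phi\circ F$. We say that $G$ \emph{reduces to $F$ through $\Phi$ at rate $\lambda>0$} if the following hold.
\begin{enumerate}
\item[(R1)] Every solution of $\dot X=G(X)$ exists for all $t\ge0$, and there is a solution of $\dot z=F(z)$, defined for large $t$, with $\|X(t)-\Phi z(t)\|=O(e^{-\lambda t})$.
\item[(R2)] For each compact invariant set $\mathcal K$ of $F$ there is a constant $C$ with this property: if $\delta=\dist(X(0),\Phi\mathcal K)$ is small enough, then $z$ can be chosen so that $\|X(t)-\Phi z(t)\|\le C\delta e^{-\lambda t}$ for all $t\ge0$.
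\end{enumerate}
\end{definition}

Two reductions at rate $\lambda$ compose to a reduction at rate $\lambda$. The next two lemmas are standard, and we include the short proofs.

\begin{lemma}\label{L2}
Let $F$ be $L$-Lipschitz on a compact convex set $\mathcal C$, let $\mathcal C_0$ be a compact subset of its interior, and let $\lambda>L$. Suppose that $y:[0,\infty)\to\mathcal C_0$ satisfies $\|\dot y-F(y)\|\le\delta e^{-\lambda t}$, where $\delta<(\lambda-L)\,\dist(\mathcal C_0,\partial\mathcal C)$. Then some solution of $\dot z=F(z)$ satisfies
\[
\|y(t)-z(t)\|\le\frac{\delta}{\lambda-L}e^{-\lambda t},\qquad t\ge0.
\]
\end{lemma}

\begin{proof}
Let $\tilde F$ be the composition of $F$ with the nearest-point projection onto $\mathcal C$. The map
\[
h\mapsto-\int_t^\infty\big(\tilde F(y+h)-\dot y\big)\,\mathrm ds
\]
is a contraction with ratio $L/\lambda$ for the norm $\sup_te^{\lambda t}\|h(t)\|$. Its fixed point has norm at most $\delta/(\lambda-L)$. Hence $z=y+h$ stays in $\mathcal C$ and solves $\dot z=F(z)$.
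\end{proof}

\begin{lemma}\label{L3}
Let $G\circ\Phi=\Phi\circ F$ as above, and let $X^\perp$ be the component of $X$ orthogonal to the range of $\Phi$. Suppose that, for some $\rho>0$,
\[
\langle X,G(X)\rangle<0\ \text{ if }\|X\|\ge\rho,\qquad
\langle X^\perp,G(X)\rangle\le-\lambda\|X^\perp\|^2\ \text{ if }\|X\|\le\rho+1,
\]
and that $\lambda$ exceeds the Lipschitz constant of $F$ on $\{\|\Phi z\|\le\rho+2\}$. Then $G$ reduces to $F$ through $\Phi$ at rate $\lambda$.
\end{lemma}

\begin{proof}
Every solution enters the ball $\{\|X\|\le\rho+1\}$ and stays there. Inside it, $e^{\lambda t}\|X^\perp(t)\|$ is nonincreasing. Write $X=\Phi y+X^\perp$. Projecting
\[
\dot X=\Phi F(y)+G(X)-G(\Phi y)
\]
onto the range of $\Phi$ gives $\|\dot y-F(y)\|\le C\|X^\perp\|$. Lemma \ref{L2}, applied from a late enough time, proves (R1).

If $\mathcal K$ is compact and invariant, then $\langle X,G(X)\rangle=0$ at a point of $\Phi\mathcal K$ of largest norm, so $\Phi\mathcal K\subset\{\|X\|<\rho\}$. For $X(0)$ near $\Phi\mathcal K$ we may therefore apply Lemma \ref{L2} from $t=0$. This proves (R2).
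\end{proof}

The following proposition is the main construction. It stores each scalar variable as the size of a cross formed by $2d$ followers.

\begin{proposition}\label{P2}
Let $\gamma,\lambda>0$, let $L_1,\dots,L_p$ be linear forms on $\bbr^p$, let $B$ be a real $p\times p$ matrix, and set
\begin{equation}\label{diag}
F_a(z)=L_a(z)+\sum_{b=1}^pB_{ab}z_b^2-\gamma\|z\|^2z_a,\qquad a\in[p].
\end{equation}
Index $N=2pd$ followers by $(a,s,k)\in[p]\times\{\pm1\}\times[d]$. For every sufficiently large $R$, there are nonnegative weights for which \eqref{model} with $\Lambda=\Lambda_d$ reduces to $F$ at rate $\lambda$ through
\[
\Phi(z)_{(a,s,k)}=R^{-1}sz_ae_k .
\]
The weights are rational if $R$ and the coefficients of $F$ are.
\end{proposition}

\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

\begin{corollary}\label{C1}
Let $F(z)=q(z)-\gamma\|z\|^2z$ on $\bbr^p$, where $\gamma>0$ and $q$ is a polynomial map of degree at most two with $q(0)=0$. For every $\lambda>0$, some system \eqref{model} with $\Lambda=\Lambda_d$ and $N=2p^2d$ reduces to $F$ at rate $\lambda$, through a map $\Phi$ such that the configuration $\Phi z$ affinely spans $\bbr^d$ whenever $z\ne0$.
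\end{corollary}

\begin{proof}
Let $\Xi z\in\bbr^{p^2}$ list the numbers $z_a$ and $z_a\pm z_b$ for $a<b$. Then $\Xi^\top\Xi=(2p-1)\mathrm{Id}$. The squares of these numbers span all quadratic forms, so
\[
q(z)=q_1z+\sum_b(\Xi z)_b^2\,\xi_b
\]
for some matrix $q_1$ and vectors $\xi_b$. With $y^\perp$ the component of $y$ orthogonal to the range of $\Xi$, put
\[
G(y)=\Xi\Big(\frac{q_1\Xi^\top y}{2p-1}+\sum_by_b^2\,\xi_b\Big)-\frac{\gamma}{2p-1}\|y\|^2y-\kappa y^\perp .
\]
Then $G\circ\Xi=\Xi\circ F$ and $\langle y^\perp,G(y)\rangle\le-\kappa\|y^\perp\|^2$. Also $\langle y,G(y)\rangle<0$ outside a ball that does not depend on $\kappa\ge0$. By Lemma \ref{L3}, $G$ reduces to $F$ at rate $\lambda$ when $\kappa$ is large.

The field $G$ has the form \eqref{diag}, so we can compose this reduction with that of Proposition \ref{P2}. If $z\ne0$, the resulting configuration contains $\pm ce_1,\dots,\pm ce_d$ for some $c\neq0$.
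\end{proof}

The cubic damping in Corollary \ref{C1} acts as a linear term on a sphere. We exploit this to pass to vector fields of any degree.

\begin{lemma}\label{L4}
Let $f$ be a polynomial vector field on $\bbs^{m-1}$, let $\lambda>0$, and let $D\ge\max\{2,1+\deg f\}$. Put
\[
\Psi(u)=(u,u^{\otimes2},\dots,u^{\otimes D})\in\bbr^p,\qquad p=m+\dots+m^D .
\]
There is a vector field $F$ on $\bbr^p$, of the form in Corollary \ref{C1}, with the following properties.
\begin{enumerate}[(1)]
\item $\Psi$ maps solutions of $\dot u=f(u)$ on $\bbs^{m-1}$ to solutions of $\dot z=F(z)$.
\item The Jacobian of $F$ at $0$ has a positive eigenvalue.
\item Each solution of $\dot z=F(z)$ either tends to $0$, or satisfies $\|z(t)-\Psi(u(t))\|=O(e^{-\lambda t})$ for a solution $u$ on $\bbs^{m-1}$.
\item If $\delta=\dist(z(0),\Psi(\bbs^{m-1}))$ is small, then $u$ can be chosen so that $\|z(t)-\Psi(u(t))\|\le C\delta e^{-\lambda t}$ for all $t\ge0$.
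\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

\begin{theorem}[Universal emergent behavior]\label{T2}
Let $2\le n\le d$ and $\Lambda=\Lambda_d$. Let $f$ be a polynomial vector field on $\bbs^{m-1}$, and let $\lambda>0$. There are a system \eqref{model}, an equilibrium $\cX^\circ$ of it, and a polynomial embedding $\cI:\bbs^{m-1}\to\bbr^{dN}$ with the following properties.
\begin{enumerate}[(1)]
\item $\cI$ maps every solution of $\dot u=f(u)$ on $\bbs^{m-1}$ to a solution of \eqref{model}.
\item Every solution of \eqref{model} exists for all $t\ge0$. It either converges to $\cX^\circ$ or satisfies
\[
\|\cX(t)-\cI(u(t))\|=O(e^{-\lambda t})
\]
for a solution $u$ on $\bbs^{m-1}$. The first case occurs only for a set of initial data of Lebesgue measure zero.
\item If $\delta=\dist(\cX(0),\cI(\bbs^{m-1}))$ is small, then $u$ can be chosen so that $\|\cX(t)-\cI(u(t))\|\le C\delta e^{-\lambda t}$ for all $t\ge0$.
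\item If a zero $u_*\in\bbs^{m-1}$ of $f$ is given, one can arrange that $\cI(u_*)=0$ and that $\cI(u)$ affinely spans $\bbr^d$ for every $u\ne u_*$.
\end{enumerate}
The number $N$ depends only on $d$, $m$ and an upper bound for $\deg f$.
\end{theorem}

\begin{proof}
Take $F$ from Lemma \ref{L4}. Let $z_*=\Psi(u_*)$ if $u_*$ is given, and $z_*=0$ otherwise. Since $F(z_*)=0$, the translated field $F(\cdot+z_*)$ again has the form in Corollary \ref{C1}. Apply that corollary to it, and set
\[
\cI(u)=\Phi(\Psi(u)-z_*),\qquad\cX^\circ=-\Phi z_* .
\]
Combining (R1) and (R2) with Lemma \ref{L4} proves everything except the assertion about measure zero.

By Lemma \ref{L4}(2), the Jacobian of \eqref{model} at $\cX^\circ$ has a positive eigenvalue. By the center-stable manifold theorem \cite[Theorem III.7]{Sh}, there is then a $C^1$ submanifold of positive codimension that contains every point whose forward orbit stays close enough to $\cX^\circ$. Initial data converging to $\cX^\circ$ lie in the preimages of this submanifold under the time-$k$ maps, $k\in\mathbb N$. These maps are local diffeomorphisms, so the preimages are null.
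\end{proof}

\begin{example}
Small networks already oscillate. For $n=d=2$, apply Proposition \ref{P2} to
\[
F(z)=(z_1-z_2,\;z_1+z_2)-\|z\|^2z.
\]
All nonzero solutions of $\dot z=F(z)$ tend to a periodic orbit on the unit circle. As in the last proof, we obtain a network with eight followers in which almost every solution tends to one limit cycle.
\end{example}

\begin{remark}
The reduced model of \cite[Section 4]{KPS} gives equal weight, proportional to $1/|\mathcal S_i|$, to the tuples in a set $\mathcal S_i$. Every simplex used in Theorem \ref{T2} contains a leader. If several leaders may share a position, integer weights can therefore be produced by duplicating leaders. Tuples with a repeated index exert no force, and adding them makes all $|\mathcal S_i|$ equal. Hence, up to a constant rescaling of time, our networks with rational weights are instances of that reduced model with its symmetry assumption removed.
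\end{remark}

\section{Undecidability of consensus}\label{sec:4}

Because Theorem \ref{T2} accounts for every solution, it transfers global properties of a flow to a network. We first move flows from Euclidean space to the sphere. Write $u=(u',u_m)\in\bbs^{m-1}$, and let $\xi=u'/(1-u_m)$ be the stereographic projection from the pole $e_m$.

\begin{lemma}\label{L5}
Let $b$ be a rational vector field on $\bbr^{m-1}$ with an everywhere positive common denominator. There is a polynomial vector field $f$ on $\bbs^{m-1}$ such that $f(e_m)=0$ and the other orbits of $f$ project onto the orbits of $b$, with the same orientation.
\end{lemma}

\begin{proof}
Multiplication by a positive function does not change oriented orbits, so we may assume that $b$ is a polynomial of degree at most $j$. Put $\tilde b(u)=(1-u_m)^jb\big(u'/(1-u_m)\big)$, which is a polynomial, and
\[
f(u)=\big((1-u_m)\tilde b-\langle u',\tilde b\rangle u',\ (1-u_m)\langle u',\tilde b\rangle\big).
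\]
Then $\langle u,f(u)\rangle=(1-\|u\|^2)\langle u',\tilde b\rangle$ and $f(e_m)=0$. Along $\dot u=f(u)$ we have $\dot\xi=(1-u_m)^jb(\xi)$.
\end{proof}

\begin{remark}
Applying Lemma \ref{L5} and Theorem \ref{T2}(3) to the Lorenz system gives a network in which an open set of initial data approaches a copy of the Lorenz attractor \cite{Tu}. On this copy the motion is the Lorenz flow up to a change of time.
\end{remark}

Next, we encode a Diophantine equation in a flow. Testing a polynomial near integer points is an idea of Richardson \cite{Ri}, which was applied to dynamics in \cite{dCD}. Richardson recognizes integers by means of the sine function. We need a rational vector field that works from arbitrary initial data, and we use resonance instead.

\begin{lemma}\label{L6}
From $P\in\bbz[\alpha_1,\dots,\alpha_r]$ one can compute a rational vector field $b_P$ on $\bbr^{3r+4}$, with rational coefficients and a positive common denominator, such that the following hold.
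\begin{enumerate}[(1)]
\item If $P$ has no zero in $\bbz^r$, then every forward orbit of $b_P$ tends to infinity.
\item If $P$ has a zero in $\bbz^r$, then all forward orbits starting in some nonempty open set are bounded and do not converge.
\end{enumerate}
The degrees of its numerators and denominator are bounded in terms of $r$ and $\deg P$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:C}.
\end{proof}

Up to a constant factor, the potential of \cite{KPS} for the followers is
\[
\mathcal V_n(\cX)=\sum_{j_0,\dots,j_n\in[N]}\Vol_n(x_{j_0},\dots,x_{j_n})^2 .
\]

\begin{theorem}[Undecidability]\label{T3}
Let $2\le n\le d$ and $\Lambda=\Lambda_d$. There is a number $N$ of followers such that, for each property below, no algorithm decides from the nonnegative rational weights $(a_{iJ})$ whether \eqref{model} has that property.
\begin{enumerate}[(a)]
\item Every solution converges.
\item For almost all initial data, the followers converge to a common point.
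\item For almost all initial data, the followers converge to points of a common $(n-1)$-dimensional affine subspace.
\item For almost all initial data, $\mathcal V_n(\cX(t))\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Ma}, there is a polynomial $P_*\in\bbz[\tau,\alpha_1,\dots,\alpha_r]$ such that no algorithm decides, given $\tau\in\mathbb N$, whether $P=P_*(\tau,\cdot)$ has a zero in $\bbz^r$. Apply Lemma \ref{L6}, Lemma \ref{L5} and Theorem \ref{T2} to $P$, with $m=3r+5$, $u_*=e_m$ and $\lambda=1$. The degrees are bounded independently of $\tau$, so one $N$ serves for all $\tau$.

\smallskip
\noindent(i) \emph{Suppose that $P$ has no integer zero.} Then every solution on the sphere converges to $e_m$. By Theorem \ref{T2}(2) and (4), every solution of \eqref{model} converges to $0$ or to $\cX^\circ$, and almost every solution converges to $0$. So (a)--(d) hold.

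\smallskip
\noindent(ii) \emph{Suppose that $P$ has an integer zero.} Then there is a nonempty open set $\mathcal U\subset\bbs^{m-1}$ whose forward orbits do not converge and do not accumulate at $e_m$. Fix $u^0\in\mathcal U$. By Theorem \ref{T2}(3), every solution starting near $\cI(u^0)$ is asymptotic to $\cI(u(t))$ for a solution with $u(0)\in\mathcal U$. It therefore does not converge. By Theorem \ref{T2}(4), $\mathcal V_n\circ\cI$ is positive on the compact closure of the forward orbit of $u$, so $\liminf_{t\to\infty}\mathcal V_n(\cX(t))>0$. This happens for an open set of initial data, so (a)--(d) all fail.

\smallskip
It remains to check that the weights can be computed from $\tau$. They are given by explicit rational formulas once four constants have been chosen. The constant $\eta$ in Appendix \ref{app:B} depends only on $D$ and is fixed once for all $\tau$. The constant $K$ there only has to exceed a bound computed from the coefficients of $f$. Finally, $\kappa$ in Corollary \ref{C1} and $R$ in Appendix \ref{app:A} only have to make the weights nonnegative and satisfy the hypotheses of Lemma \ref{L3} for some $\rho$ and some rate at least $1$. For given integers $\kappa$ and $R$, these requirements are first-order statements over $\bbr$ with rational coefficients, and such statements are decidable \cite{Tar}. Suitable integers exist, so a search finds them.

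An algorithm for any of (a)--(d) would thus decide whether $P_*(\tau,\cdot)$ has an integer zero, which is impossible.
\end{proof}

\section{Conclusion}\label{sec:5}

Linear consensus remains predictable on directed networks, but its simplex-volume generalization does not. For $2\le n\le d$, constant attractive weights reproduce any polynomial differential equation on an invariant manifold. With one fixed set of stationary leaders, they make any polynomial flow on a sphere the asymptotic behavior of almost all solutions, and alignment of the followers becomes undecidable. Any effective and exact criterion for alignment must therefore be confined to a restricted class of networks.

Our proofs of attraction and undecidability use the leaders. We do not know whether almost-global alignment is undecidable for networks without leaders, or how small $N$ can be in Theorem \ref{T3}.

\appendix

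\section{Proof of Proposition \ref{P2}}\label{app:A}

We work with leaders at $R\Lambda_d$ and with the map $\Phi_0(z)_{(a,s,k)}=sz_ae_k$. Dividing all positions by $R$ and multiplying the weights by $R^{2n-2}$ then gives the statement. Let $\cL$ be the range of $\Phi_0$. Constants in this proof do not depend on $R$.

\medskip
\noindent\textbf{Step 1 (the network).} For $i=(a,s,k)$ and $j=(b,s',l)$, write $i\sim j$ if $k\ne l$. Put $\gamma_0=\gamma/(2d-2)$. We consider
\begin{equation}\label{net}
\dot x_i=G_i(\cX):=\frac{\gamma_0}{2}\,T(x_i;0,Re_k)+\sum_{j\sim i}\sum_vc_{ij}(v)\,T(x_i;x_j,Rv),
\end{equation}
where $c_{ij}$ is a nonnegative measure of total mass $\gamma_0$ on $\Lambda_d\cap\mathrm{span}(e_k,e_l)$. By the definition of $T$, this is a system of the form \eqref{model}. Terms that repeat a leader vanish and are omitted.

For fixed $a$, the linear forms $\theta z_b-z_a$ with $b\in[p]$ and $\theta=\pm2$ include $z_a$ and $-3z_a$. Hence they generate all linear forms as a cone, and we can write
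\[
L_a(z)=\sum_{b}\sum_{\theta=\pm2}\mu_{ab\theta}(\theta z_b-z_a),\qquad\mu_{ab\theta}\ge0 .
\]
Let $k'=k+1$ modulo $d$. The measure $c_{ij}$ is the sum of the following masses.
\begin{enumerate}
\item[(A1)] If $b=a$: mass $\gamma_0/4$ at each of the points $\pm(se_k-s'e_l)$.
\item[(A2)] If $l=k'$: for $\theta=\pm2$, mass $\mu_{ab\theta}/(4R^2)$ at each of the points $\pm(\theta se_k-s'e_l)$.
\item[(A3)] If $l=k'$: mass $|B_{ab}|/(2R)$ at $\mathrm{sgn}(B_{ab})\,se_k$.
\item[(A4)] The mass at $0$ that brings the total to $\gamma_0$.
\end{enumerate}
The mass in (A4) is nonnegative for large $R$. For rational data, all masses can be taken rational.

Insert \eqref{T} into \eqref{net}. Since $Q$ is odd in $v$, only (A3) produces quadratic terms, and
\begin{equation}\label{dec}
G=-\frac{\gamma_0}2R^2\,\nabla W+R\,G^{(0)}+G^{(1)}+G^{(2)}-G^{(3)} .
\end{equation}
The first term collects the linear parts of (A1) and of the first force in \eqref{net}, with
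\[
W(\cX)=\frac12\sum_i\|x_i\wedge e_k\|^2+\frac14\sum_i\sum_{\substack{j\sim i\\ b=a}}\|(x_i-x_j)\wedge(se_k-s'e_l)\|^2 .
\]
The linear part of (A3) is $RG^{(0)}$, where
\[
G^{(0)}_i=\frac12\sum_b|B_{ab}|\,M(e_k)\big(x_{(b,1,k')}+x_{(b,-1,k')}-2x_i\big).
\]
The linear part $G^{(1)}$ of (A2) and the quadratic part $G^{(2)}$ of (A3) do not depend on $R$. Finally,
\[
G^{(3)}_i=\sum_{j\sim i}\sum_vc_{ij}(v)S(x_i;x_j,v)
\]
is cubic, with coefficients bounded uniformly in $R$.

\medskip
\noindent\textbf{Step 2 (the motion on $\cL$).} The zero set of $W$ is exactly $\cL$. Indeed, the first sum in $W$ vanishes if and only if $x_i=s\xi_ie_k$ for some numbers $\xi_i$. The second sum then forces $\xi_i=\xi_j$ whenever $i\sim j$ and $b=a$. Since $d\ge2$, this means that $\xi_i$ depends only on $a$. In particular $\nabla W$ vanishes on $\cL$, and so does $G^{(0)}$.

Let $\cX=\Phi_0z$, so that $x_i=sz_ae_k$ and $x_j=s'z_be_l$. Direct calculation gives, for real $\theta$,
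\begin{align*}
M(\theta se_k-s'e_l)(x_j-x_i)&=(\theta z_b-z_a)(se_k+\theta s'e_l),\\
Q(x_i;x_j,\theta se_k)&=\theta z_b^2\,se_k-\theta z_az_b\,s'e_l .
\end{align*}
The $e_l$ components cancel in the sum over $s'=\pm1$. Therefore
\[
G^{(1)}_i=L_a(z)\,se_k,\qquad G^{(2)}_i=\sum_bB_{ab}z_b^2\,se_k .
\]
For $v$ in the support of $c_{ij}$ we have $x_i\wedge x_j\wedge v=0$. As $x_i\perp x_j$, it follows that $S(x_i;x_j,v)=z_b^2x_i$. Hence $G^{(3)}_i=2(d-1)\gamma_0\|z\|^2x_i=\gamma\|z\|^2x_i$. Altogether,
\begin{equation}\label{conj}
G(\Phi_0z)=(G^{(1)}+G^{(2)}-G^{(3)})(\Phi_0z)=\Phi_0F(z).
\end{equation}

\medskip
\noindent\textbf{Step 3 (an absorbing ball independent of $R$).} Let $\mathsf A_R$ be the linear map given by the first two terms of \eqref{dec}. It vanishes on $\cL$. Its range is orthogonal to $\cL$, because $W$ is a nonnegative quadratic form vanishing on $\cL$ and $G_i^{(0)}\perp e_k$. Since $W\ge c\|\cX^\perp\|^2$, there is $c_0>0$ such that, for large $R$,
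\begin{equation}\label{stiff}
\langle\cX,\mathsf A_R\cX\rangle=\langle\cX^\perp,\mathsf A_R\cX\rangle\le(-cR^2+CR)\|\cX^\perp\|^2\le-c_0R^2\|\cX^\perp\|^2 .
\end{equation}
Put $\Omega(\cX)=\sum_i\sum_{j\sim i}\|x_i\wedge x_j\|^2$. By \eqref{QS},
\[
\langle\cX,G^{(3)}\rangle\ge\gamma_0\Omega,\qquad
|\langle\cX,G^{(2)}\rangle|\le C\|\cX\|\sqrt\Omega\le\frac{\gamma_0}2\Omega+C\|\cX\|^2 .
\]
Consequently,
\begin{equation}\label{energy}
\langle\cX,G(\cX)\rangle\le-c_0R^2\|\cX^\perp\|^2-\frac{\gamma_0}{2}\Omega(\cX)+C_0\|\cX\|^2 .
\end{equation}

The quartic form $\Omega$ vanishes on some nonzero configurations, but $\Omega(\Phi_0z)=4d(d-1)\|z\|^4$. By homogeneity and continuity there are $\delta_0,c_1>0$ such that $\Omega(\cX)\ge c_1\|\cX\|^4$ on the cone $\|\cX^\perp\|\le\delta_0\|\cX\|$. On this cone, the right side of \eqref{energy} is negative if $\|\cX\|^2>2C_0/(\gamma_0c_1)$. Off the cone, it is negative if $R^2>C_0/(c_0\delta_0^2)$. Thus there is $\rho$, independent of large $R$, such that $\langle\cX,G(\cX)\rangle<0$ for $\|\cX\|\ge\rho$.

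\medskip
\noindent\textbf{Step 4 (attraction).} On the ball $\|\cX\|\le\rho+1$, the field $G^{(1)}+G^{(2)}-G^{(3)}$ has a Lipschitz constant $C_1$ independent of $R$. By \eqref{conj} it maps $\cL$ into $\cL$. Together with \eqref{stiff}, this gives
\[
\langle\cX^\perp,G(\cX)\rangle\le-(c_0R^2-C_1)\|\cX^\perp\|^2\qquad\text{for }\|\cX\|\le\rho+1 .
\]
For large $R$, the number $c_0R^2-C_1$ exceeds both $\lambda$ and the Lipschitz constant of $F$ on $\{\|\Phi_0z\|\le\rho+2\}$. Lemma \ref{L3} completes the proof. \qed

\section{Proof of Lemma \ref{L4}}\label{app:B}

The matrix $A(u)=f(u)u^\top-uf(u)^\top$ is skew-symmetric, and $A(u)u=f(u)$ on the sphere. Its entries have degree at most $D$ and no constant term. Hence $A=\hat A\circ\Psi$ for a linear map $\hat A$ from $\bbr^p$ to the skew-symmetric matrices. A skew-symmetric matrix $A$ acts on $k$-tensors by the Leibniz rule, and this action $A^{(k)}$ is again skew-symmetric.

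Write $z=(z_1,\dots,z_D)$ with $z_k\in(\bbr^m)^{\otimes k}$, and put $z_0=1$ and $\sigma=D-\|z\|^2$. For rational numbers $0<\eta\le1/(2D)$ and $K>0$, chosen below, we define $F$ by
\begin{equation}\label{sph}
\dot z_k=\hat A(z)^{(k)}z_k+K\big(\eta\sigma z_k+z_1\otimes z_{k-1}-z_k\big),\qquad k\in[D].
\end{equation}
This has the required form, with $\gamma=K\eta$. The expression multiplying $K$ vanishes on $\Psi(\bbs^{m-1})$, which proves (1). For $k=1$ its last two terms cancel. So the Jacobian at $0$ has the eigenvalue $K\eta D$, which proves (2).

Below, a prime denotes $K^{-1}\mathrm d/\mathrm dt$. Until $K$ is chosen, constants depend only on $D$. Put $r=\|z_1\|^2$. By skew-symmetry and $\eta\sigma\le\frac12$,
\[
r'=2\eta\sigma r\le2\eta(D-r)r,\qquad\tfrac12(\|z_k\|^2)'\le-\tfrac12\|z_k\|^2+\sqrt r\,\|z_{k-1}\|\|z_k\|\quad(k\ge2).
\]
By induction on $k$, every solution exists for all $t\geq0$ and eventually stays in a set
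\[
\mathcal D=\{r\le D+1,\ \|z\|\le C_D\}.
\]
Define
\[
\varepsilon_k=z_k-z_1^{\otimes k},\qquad E=\sum_{k=2}^D\frac{\|\varepsilon_k\|^2}{(16(D+1))^{k}},\qquad Y=(r-1)^2+E .
\]
We enlarge $C_D$ so that $\{Y\le\frac14\}$ lies in the interior of $\mathcal D$. We have $\varepsilon_1=0$, and \eqref{sph} gives, for $k\ge2$,
\[
\varepsilon_k'=K^{-1}\hat A(z)^{(k)}\varepsilon_k+(\eta\sigma-1)\varepsilon_k+z_1\otimes\varepsilon_{k-1}-(k-1)\eta\sigma z_1^{\otimes k}.
\]
On $\mathcal D$, the Cauchy--Schwarz inequality and the weights in $E$ show that the terms $z_1\otimes\varepsilon_{k-1}$ contribute at most $E/4$ to $\frac12E'$. Also $\|z_1\|^k\le Cr$ for $k\ge2$. Hence
\[
\tfrac12E'\le-\tfrac14E+C\eta r|\sigma|\sqrt E .
\]
Furthermore, on $\mathcal D$,
\[
\sigma=D-\sum_{k=1}^Dr^k+O(\sqrt E)=(1-r)h(r)+O(\sqrt E),\qquad 1\le h(r)\le C .
\]
Combining these estimates with $r'=2\eta\sigma r$ yields
\[
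\tfrac12Y'\le-2\eta r(r-1)^2-\tfrac14E+C\eta\,r|r-1|\sqrt E+C\eta E .
\]
By Young's inequality we can fix $\eta$, depending only on $D$, so that
\begin{equation}\label{lyap}
\tfrac12Y'\le-\eta r(r-1)^2-\tfrac18E\qquad\text{on }\mathcal D.
\end{equation}

Along any solution, the right side of \eqref{lyap} is integrable and uniformly continuous in time, so it tends to zero. Thus $E\to0$, and either $r\to0$ or $r\to1$. In the first case $z\to0$.

In the second case the solution enters $\{Y\le\frac14\}$. There $r\ge\frac12$, and \eqref{lyap} gives $Y'\le-\eta Y$. The unit vector $y=z_1/\|z_1\|$ satisfies $\|z-\Psi(y)\|\le C\sqrt Y$ and $\dot y=\hat A(z)y$. Counting time from a moment at which $Y\le\frac14$, we get
\[
\|z-\Psi(y)\|+\|\dot y-A(y)y\|\le C_f\sqrt{Y(0)}\,e^{-K\eta t/2},
\]
where $C_f$ depends on $f$ and $D$.

Choose $K$ so that $K\eta/2$ exceeds both $\lambda$ and the Lipschitz constant of $u\mapsto A(u)u$ on the ball of radius $2$. Once $Y$ is small, Lemma \ref{L2} provides a solution of $\dot u=A(u)u$ with $\|y-u\|\le C\sqrt{Y(0)}e^{-\lambda t}$. Its norm is constant and tends to $1$. So $u$ lies on the sphere, solves $\dot u=f(u)$, and extends to all times. This proves (3). If $\delta$ is small, then $\sqrt{Y}\le C\delta$ at the initial time and the same argument applies from that time. This proves (4). \qed

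\section{Proof of Lemma \ref{L6}}\label{app:C}

From the coefficients of $P$, compute an integer $C_P\ge1$ such that $H(\alpha)=C_P(1+\|\alpha\|^2)^{\deg P}$ satisfies
\[
\|\nabla P(\alpha')\|^2\le H(\alpha)\qquad\text{whenever }\max_j|\alpha_j'-\alpha_j|\le\tfrac12 .
\]
The variables are $\alpha\in\bbr^r$, $v,w\in\bbr$, $\zeta\in\mathbb C$ and $y\in\mathbb C^r$. Put
\[
\epsilon=\frac1{1+v^2},\qquad Z=4P(\alpha)^2+5H(\alpha)\sum_{j=1}^r\frac1{1+|y_j|^2},
\]
and define $b_P$ by
\begin{gather*}
\dot\alpha=0,\qquad\dot v=0,\qquad\dot\zeta=\mi\zeta,\\
\dot y_j=(\mi\alpha_j-\epsilon)y_j+\frac1{1+|\zeta-1|^2},\qquad\dot w=Z+1-\frac2{1+w^2}.
\end{gather*}
This field has the stated algebraic form, and all its solutions exist for all $t\ge0$.

Write $\zeta=\varrho e^{\mi\varphi}$, so that $\varrho$ is constant and $\dot\varphi=1$. Expanding in a geometric series in $\cos\varphi$, we find
\[
\frac1{1+|\zeta-1|^2}=\frac1{2+\varrho^2-2\varrho\cos\varphi}=\sum_{k\in\bbz}c_k(\varrho)e^{\mi k\varphi},
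\]
where $c_k(\varrho)\ge0$, and all $c_k(\varrho)$ are positive if $\varrho>0$. Setting $\varphi=0$ shows that $\sum_kc_k(\varrho)\le1$. The equation for $y_j$ has the periodic solution
\begin{equation}\label{res}
y_j^*(\alpha,v,\zeta)=\sum_{k\in\bbz}\frac{c_k(\varrho)e^{\mi k\varphi}}{\epsilon+\mi(k-\alpha_j)},
\end{equation}
which is continuous in its arguments. For every solution, $e^{\epsilon t}|y_j-y_j^*|$ is constant.

\medskip
\noindent(i) \emph{Suppose that $P$ has no integer zero.} Let $\bar\alpha\in\bbz^r$ be an integer point nearest to $\alpha$, and put $\delta_j=|\alpha_j-\bar\alpha_j|\le\frac12$. By \eqref{res}, $\delta_j|y_j^*|\le1$. Therefore
\[
\liminf_{t\to\infty}\frac1{1+|y_j|^2}\ge\frac{\delta_j^2}{1+\delta_j^2}\ge\frac45\delta_j^2 .
\]
The mean value theorem gives
\[
1\le P(\bar\alpha)^2\le2P(\alpha)^2+2H(\alpha)\sum_j\delta_j^2 .
\]
Hence $\liminf_{t\to\infty}Z\ge2$. Since $\dot w\ge Z-1$, we conclude that $w\to+\infty$ for every initial condition.

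\medskip
\noindent(ii) \emph{Suppose that $P(\bar\alpha)=0$ with $\bar\alpha\in\bbz^r$.} For $\alpha=\bar\alpha$ and $\varrho=1$, the resonant term in \eqref{res} gives
\[
|y_j^*|\ge\frac{c_{\bar\alpha_j}(1)}{\epsilon}-1\qquad\text{for all }\varphi .
\]
Choose $\bar v$ so large that $Z\le\frac14$ whenever $\alpha=\bar\alpha$, $v=\bar v$, $\varrho=1$ and $y=y^*$. By continuity, for small $\delta\in(0,1)$ we have $0<Z\le\frac12$ on the set
\[
\|\alpha-\bar\alpha\|<\delta,\quad|v-\bar v|<\delta,\quad|\varrho-1|<\delta,\quad\|y-y^*(\alpha,v,\zeta)\|<\delta,\quad-1\le w\le0 .
\]
The first four conditions are preserved in forward time. Under them, $\dot w=Z>0$ at $w=-1$ and $\dot w=Z-1<0$ at $w=0$. So this bounded set, which has nonempty interior, is forward invariant. No orbit in it converges, because $\zeta$ rotates on a circle of positive radius. \qed

\end{document}
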